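# Which Power Indices Have Tractable Expectations? Lower Bounds Beyond Shapley-Like Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmakar, Monet, Senellart and Bressan showed that, when the players of a Boolean game are present independently, the expectation of a Shapley-like score with tractable coefficients reduces to computing winning probabilities. It is therefore tractable on deterministic and decomposable (d-D) circuits. We prove a converse that covers every score, linear or not, that is symmetric and vanishes on null players.

Assuming FPT ≠ #W[1], a score whose expectation is tractable on d-D circuits is Shapley-like on all monotone games with no winning coalition below some constant size. If the score is efficient, it is the Shapley value on these games. For black-box reductions the same conclusion holds unconditionally. The exception for small coalitions cannot be removed. On unambiguous OBDDs we obtain the analogous conditional result, with bounded degree in place of linearity.

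In probabilistic databases with uncertain exogenous facts, the exception disappears. Unless FP = #P, the Shapley value is the only efficient score whose expectation is tractable for all safe unions of conjunctive queries.

## 1 Introduction

A *power index* measures the influence of a player in a game whose coalitions either win or lose. The Shapley and Banzhaf values are linear in the game. Many other indices are not, among them those of Johnston, Deegan–Packel and Holler–Packel, and the normalized Banzhaf index. The classical characterizations of the Shapley value exclude these by postulating additivity, or its analogue for Boolean games [Dub75].

Karmakar, Monet, Senellart and Bressan [KMSB24] asked whether combining a power index with uncertainty about the players is harder than handling each separately. They considered *Shapley-like* scores, which are sums of marginal contributions weighted according to cardinalities. When the weights are computable in polynomial time, they reduced the expected score to the probability that the game is won. This gives polynomial-time algorithms on d-D circuits and for safe queries over probabilistic databases.

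We ask how far the class of scores in that theorem can be enlarged. We allow an arbitrary function of the game, requiring only that it be invariant under renaming and give zero to null players. It turns out that there is very little room, because tractability of the expectation can take the place of the additivity axiom.

Our contributions are as follows. After fixing definitions in Section 2, we prove the main result in Section 3. Call a monotone game *$k$-large* if all its winning coalitions have at least $k$ players. Assuming FPT ≠ #W[1], a score with a tractable expectation on d-D circuits is Shapley-like on $k$-large games for some $k$ (Theorem 3.1). If it is efficient, it is the Shapley value there (Corollary 3.2). For black-box reductions, such as that of [KMSB24], no assumption is needed.

We also quantify this statement (Theorem 3.3). A score that is not Shapley-like on $k$-large games needs a running-time exponent $\Omega(k)$ in the black-box model. On d-D circuits it needs exponent $\Omega(k/\log k)$ under the Exponential Time Hypothesis (ETH). Some such scores achieve exponent $O(k)$.

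Section 4 turns to decision diagrams. The expectations of the four nonlinear indices above, of the prenucleolus, and of causal responsibility are #P-hard on free binary decision diagrams (Corollary 4.2). For the normalized Banzhaf index, both the index and the winning probability are easy on these diagrams, so the combination is harder than its parts. On unambiguous OBDDs the boundary moves from degree one to bounded degree, again on $k$-large games and assuming FPT ≠ #W[1] (Theorem 4.3).

In Section 5 we allow uncertain exogenous facts and obtain a characterization on all monotone games, assuming FP ≠ #P (Theorem 5.1). We discuss related work in Section 6.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Our reductions are Turing reductions, with running time polynomial in the lengths of the input and of the oracle's answers.

**Games.** A *game* is a monotone function $\varphi:2^V\to\{0,1\}$ on a finite set of *players*. A coalition $E$ *wins* if $\varphi(E)=1$. A player is *critical* in a winning coalition if removing it makes the coalition lose, and is *null* if it is never critical. The game is *$k$-large* if every winning coalition has size at least $k$. For $Z\subseteq V$, the restriction $\varphi|_Z$ to subsets of $Z$ is then $k$-large too.

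**Scores.** A *score* assigns a rational number $\psi(\varphi,V,x)$ to each game and each player $x\in V$. It must be invariant under renaming of the players and be zero when $x$ is null. It is *efficient* if $\sum_{x}\psi(\varphi,V,x)=\varphi(V)-\varphi(\emptyset)$.

For a coefficient function $c:\mathbb N^2\to\mathbb Q$, the *Shapley-like* score is
$$\mathsf{Score}_c(\varphi,V,x)=\sum_{E\subseteq V\setminus\{x\}}c(|V|,|E|)\,[\varphi(E\cup\{x\})-\varphi(E)].$$
The function $c$ is *tractable* if it is computable in polynomial time from unary arguments. The Shapley value has $c(m,\ell)=1/\big(m\binom{m-1}{\ell}\big)$. We say that $\psi$ is *Shapley-like on $k$-large games* if it agrees with some $\mathsf{Score}_c$ on all of them.

**Example 2.1.** For the normalized Banzhaf index, each winning coalition gives one point to each of its critical players. For the Johnston index, it divides one point equally among them. The Holler–Packel and Deegan–Packel indices do the same, respectively, using only minimal winning coalitions. In each case the totals are rescaled to sum to 1. These four indices and the prenucleolus, all set to zero on constant games, are efficient scores.

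Let $K$ be a conjunction of $n\geq1$ variables. In the game $K\wedge(a\vee b)$, player $a$ receives the following scores.

| Shapley | Normalized Banzhaf | Johnston | Holler–Packel, Deegan–Packel | Prenucleolus |
|---|---|---|---|---|
| $\frac1{(n+1)(n+2)}$ | $\frac1{3n+2}$ | $\frac1{3(n+1)}$ | $\frac1{2(n+1)}$ | $0$ |

For the last entry, the prenucleolus lies in the core, which here pays only the players of $K$.

**Expected scores.** Given rational probabilities $p_y$, let $\Pi(Z)=\prod_{y\in Z}p_y\prod_{y\in V\setminus Z}(1-p_y)$ and $\mathsf{EV}(\varphi)=\sum_Z\Pi(Z)\varphi(Z)$. For a class $\mathcal F$ of representations of games, we study the following problem.

> **PROBLEM:** $\mathsf E\psi(\mathcal F)$ (*Expected Score*)
>
> **INPUT:** A game $\varphi\in\mathcal F$ on $V$, probabilities $(p_y)_{y\in V}$, and $x\in V$
>
> **OUTPUT:** $\mathsf E\psi(\varphi,x)=\sum_{Z\subseteq V,\ x\in Z}\Pi(Z)\,\psi(\varphi|_Z,Z,x)$

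Setting all probabilities to 1 gives $\psi$ itself.

**Circuits and black boxes.** A Boolean circuit is a *d-D* if the inputs of each $\wedge$-gate use disjoint variables and the inputs of each $\vee$-gate are mutually exclusive. On d-Ds, $\mathsf{EV}$ is computable in polynomial time. Let $\mathsf{dD}_k$ be the class of d-Ds promised to compute $k$-large games.

A *black-box algorithm* is a deterministic algorithm that receives $V$, $x$ and the probabilities. It accesses $\varphi$ only by asking for $\mathsf{EV}(\varphi)$ under rational probabilities of its choice. Writing these queries counts towards its running time. The reduction of [KMSB24] has this form.

**Theorem 2.2** ([KMSB24, Theorem 3.1]). *For every tractable $c$, a polynomial-time black-box algorithm computes the expectation of $\mathsf{Score}_c$.*

**The expansion of a score.** Fix a player set $M$ and $x\in M$. Games on $M$ correspond to antichains $H\subseteq 2^M$ through their minimal winning coalitions. The product $\prod_{A\in H}v(A)$ equals 1 exactly when $v$ dominates the game of $H$. By Möbius inversion on the poset of games, there are unique coefficients $a_M(H)$ such that
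$$\psi(v,M,x)=\sum_{H}a_M(H)\prod_{A\in H}v(A).\tag{1}$$
By uniqueness, the coefficients are invariant under renamings that preserve $x$.

An antichain is *$k$-large* if all its members have size at least $k$. Only these antichains contribute to (1) when $v$ is $k$-large. The *degree of $\psi$ on $k$-large games* is the supremum of $|H|$ over all $M$ and all $k$-large $H$ with $a_M(H)\neq0$.

Let $H=\{A_1,\dots,A_r\}$ and $I\subseteq[r]$. Let $v_I$ be the game won by the strict supersets of members of $H$ and by the sets $A_i$ with $i\in I$. Then
$$a_M(H)=\sum_{I\subseteq[r]}(-1)^{r-|I|}\psi(v_I,M,x).\tag{2}$$
Indeed, an antichain that survives the alternating sum must contain $H$. Any further member would have to win in $v_{[r]}$, and so would strictly contain a member of $H$, which is impossible.

**Lemma 2.3.** *If $\psi$ has degree at most 1 on $k$-large games, it is Shapley-like on $k$-large games.*

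*Proof.* Let $m=|M|$. The constant game 0 shows that the empty antichain has coefficient 0. For $E\subseteq M\setminus\{x\}$ of size $j$, write $\alpha_j=a_M(\{E\cup\{x\}\})$ and $\beta_j=a_M(\{E\})$.

For $k\le\ell<m$, the game $S\mapsto[\,|S\setminus\{x\}|\ge\ell\,]$ is $k$-large and has $x$ as a null player. Hence $\sum_{j\ge\ell}\binom{m-1}{j}(\alpha_j+\beta_j)=0$. It follows that $\beta_j=-\alpha_j$ for $j\ge k$. The values $\beta_j$ with $j<k$ do not affect $k$-large games, so we can take $c(m,j)=\alpha_j$. ∎

We will use standard interpolation to prescribe the shape of $Z$.

**Lemma 2.4.** *Let $V_1,\dots,V_h$ partition $V\setminus\{x\}$, let $d_1,\dots,d_h\in\mathbb N$, and let $d=\sum_jd_j$. The sum of $\psi(\varphi|_Z,Z,x)$ over the sets $Z\ni x$ with $|Z\cap V_j|=d_j$ for all $j$ can be obtained by interpolation from $|V|(d+1)^h$ values of $\mathsf E\psi(\varphi,x)$.*

*Proof.* Set $p_x=1$, and $p_y=z\lambda_j/(1+z\lambda_j)$ for $y\in V_j$. Then
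$$\mathsf E\psi(\varphi,x)\prod_j(1+z\lambda_j)^{|V_j|}=\sum_{Z\ni x}z^{|Z|-1}\prod_j\lambda_j^{|Z\cap V_j|}\ \psi(\varphi|_Z,Z,x).$$
Use $z\in[|V|]$ to extract the coefficient of $z^d$. This coefficient has degree at most $d$ in each $\lambda_j$, so it can be interpolated on $[d+1]^h$. ∎

## 3 Reducibility to Expected Values

Our main result is the following converse of Theorem 2.2.

**Theorem 3.1.** *For a score $\psi$, consider these statements.*

1. *For some $k$, the problem $\mathsf E\psi(\mathsf{dD}_k)$ is in FP.*
2. *For some $k$, a polynomial-time black-box algorithm computes $\mathsf E\psi$ on $k$-large games.*
3. *For some $k$ and some tractable $c$, we have $\psi=\mathsf{Score}_c$ on $k$-large games.*

*Statements 2 and 3 are equivalent and imply statement 1. If FPT ≠ #W[1], all three are equivalent.*

**Corollary 3.2.** *Let $\psi$ be efficient. Suppose that statement 2 holds, or that statement 1 holds and FPT ≠ #W[1]. Then, for some $k$, $\psi$ is the Shapley value on $k$-large games.*

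*Proof.* Take $k$ and $c$ from statement 3. For $k\le\ell+1\le m$, efficiency on the $m$-player game $S\mapsto[\,|S|\ge\ell+1\,]$ gives $m\binom{m-1}{\ell}c(m,\ell)=1$. No other coefficient affects $k$-large games. ∎

The probabilities are essential here. Without them, the normalized Banzhaf index would be a counterexample, since it is efficient and can be computed on d-Ds from the Banzhaf values.

We also prove a quantitative version, where $L$ denotes the input length.

**Theorem 3.3.** *There are absolute constants $\gamma>0$ and $k_1$ with the following property. Let $k\ge k_1$, and let $\psi$ be a score that is not Shapley-like on $k$-large games.*

- *(a) No black-box algorithm computes $\mathsf E\psi$ on $k$-large games in time $O(L^{\gamma k})$.*
- *(b) Under ETH, $\mathsf E\psi(\mathsf{dD}_k)$ cannot be solved in time $O(L^{\gamma k/\log k})$.*

In Section 3.1 we show that expected scores count the solutions of constraint systems shaped like a monomial of highest degree in (1), even after some players have been identified. In Section 3.2 we find such a shape in which two constraints are joined by many disjoint paths. Section 3.3 derives the lower bounds.

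### 3.1 From Constraint Counting to Expected Scores

Let $H=\{A_1,\dots,A_r\}$ be a $k$-large antichain on $M\ni x$. Let $J$ be a set of disjoint pairs of players of $M\setminus\{x\}$. Identify the two players of each pair, and let $B_i$ be the image of $A_i$. The resulting elements other than $x$ are called *nodes*, and those coming from pairs are *merged*.

A *lift* is a tuple $(A'_1,\dots,A'_r)$ of subsets of $M$ such that each $A'_i$ maps bijectively onto $B_i$.

**Definition 3.4.** These data form a *$k$-pattern* of $\psi$ if:

- (P1) every $k$-large antichain on $M$ with more than $r$ members has coefficient 0;
- (P2) no $A_i$ contains a pair of $J$, and $B_i\not\subseteq B_j$ for $i\ne j$;
- (P3) the sum $\omega(J)=\sum_{\text{lifts}}a_M(\{A'_1,\dots,A'_r\})$ is nonzero.

By (P2), every lift is a $k$-large antichain with $r$ members. The *incidence graph* of the pattern joins each *index* $i\in[r]$ to the nodes in $B_i$.

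Fix a $k$-pattern. The constants hidden in $O(\cdot)$ below depend computably on it. Let $n\geq 1$, and for each $i$ let $f_i$ be a Boolean function of values in $[n]$ assigned to the nodes of $B_i$. Write $\mathsf{Sol}(f_1,\dots,f_r)$ for the number of assignments of values to all nodes that satisfy every $f_i$.

We encode this system in games with $O(n)$ players, divided into *classes*:

- the player $x$ forms its own class;
- an unmerged node $u$ has the class $\{u\}\times[n]$;
- a merged node $u$ has the class $\{u\}\times[n]\times\{+1,-1\}$.

The second coordinate is the player's *value*, and the third is its *sign*. A *$B_i$-transversal* consists of exactly one player from the class of each element of $B_i$.

For $I\subseteq[r]$, define $\varphi_I(S)=1$ if and only if one of the following holds:

- $S$ strictly contains a $B_i$-transversal for some $i\in[r]$;
- $S$ is a $B_i$-transversal for some $i\in I$, and its values satisfy $f_i$.

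Each $\varphi_I$ is monotone and $k$-large. By (P2), no transversal strictly contains another, and each transversal belongs to a single index.

**Lemma 3.5.** *The number $\mathsf{Sol}(f_1,\dots,f_r)$ can be computed from $O(n)$ values $\mathsf E\psi(\varphi_I,x)$, with probabilities of $O(\log n)$ bits. The time is polynomial in $n$ and in the lengths of these values, with an exponent independent of the pattern.*

*Proof.* Call $Z$ *admissible* if it consists of $x$, one player of each unmerged class, and two players of each merged class. Then $|Z|=|M|$. Let $\operatorname{sgn}(Z)$ be the product of the signs in $Z$, and put
$$\Delta(Z)=\sum_{I\subseteq[r]}(-1)^{r-|I|}\psi(\varphi_I|_Z,Z,x).$$
Split each merged class by sign. Lemma 2.4 then gives $\sum_{Z\text{ admissible}}\operatorname{sgn}(Z)\Delta(Z)$ within the stated bounds. We now evaluate this sum.

Expand $\Delta(Z)$ using (1). If an antichain contains no $B_i$-transversal, its term does not depend on whether $i\in I$, so it cancels. Every remaining antichain contains a transversal for each of the $r$ indices. By (P1), it contributes only if it contains nothing else. Its term is then zero unless $I=[r]$. Therefore
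$$\Delta(Z)=\sum_{T_1,\dots,T_r}a_Z(\{T_1,\dots,T_r\})\prod_i f_i(T_i),\tag{3}$$
where $T_i$ ranges over the $B_i$-transversals contained in $Z$.

Suppose that $Z$ has two different values in some merged class. In the first such class, replace the player of smaller value by the player with the same value and opposite sign. This is an involution that reverses $\operatorname{sgn}(Z)$. It preserves $\Delta(Z)$, since the games do not depend on signs. These sets $Z$ therefore cancel.

In each remaining $Z$, every merged class contributes both players of a single value. Such sets correspond bijectively to assignments $z$ of values to nodes, and they have sign $(-1)^{|J|}$. The tuples in (3) correspond to lifts, so $\Delta(Z)=\omega(J)\prod_if_i(z)$. The whole sum is thus
$$(-1)^{|J|}\,\omega(J)\,\mathsf{Sol}(f_1,\dots,f_r),$$
and (P3) lets us divide. ∎

Call $f_i$ *factored* if it is a conjunction of constraints on pairwise disjoint groups of nodes, each given by a list of $O(n^2)$ allowed tuples. Different indices may use different groups.

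**Lemma 3.6.** *If all $f_i$ are factored, d-Ds of size $O(n^2)$ for the games $\varphi_I$ can be constructed in polynomial time.*

*Proof.* The *profile* of a coalition records whether each class contributes zero, one, or at least two players. For each class, build d-Ds of size $O(n)$ for these three events. For each value $j$, also build a d-D of size $O(n)$ for the event "exactly one player is present, and it has value $j$".

Take a deterministic disjunction over the constantly many profiles. Whether a coalition strictly contains a transversal depends only on its profile, and a profile is tested by a decomposable conjunction.

For the profile of a $B_i$-transversal with $i\in I$, we must also test $f_i$. For each group, replace the tests of its classes by a disjunction, over the allowed tuples, of conjunctions of value tests. This disjunction is deterministic. Since the groups are disjoint, the enclosing conjunction stays decomposable. ∎

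### 3.2 From Nonlinearity to Disjoint Paths

**Lemma 3.7.** *Let $k\ge3$ and $w=\lfloor(k-1)/2\rfloor$. If $\psi$ is not Shapley-like on $k$-large games, it has a $k$-pattern whose incidence graph contains $w$ simple paths between two distinct indices $s$ and $t$, no two of which share a node.*

The paths may share indices.

*Proof.* By Lemma 2.3, there is a set $M$ on which the largest $k$-large antichains with nonzero coefficient have $r\ge2$ members. Among these, choose $H=\{A_1,\dots,A_r\}$ with $|\bigcup_iA_i|$ minimum. Then (P1) holds. Call a player other than $x$ *private* if it lies in exactly one $A_i$, and *shared* if it lies in at least two.

*Case 1: two sets $A_s,A_t$ each have at least $w+1$ private players.* Let $J$ pair $w$ private players of $A_s$ with $w$ private players of $A_t$. Both sets keep an unmerged private player, and no other set is affected, so (P2) holds.

In a lift, $A'_s$ and $A'_t$ each choose one player from every pair. If they ever choose the same player, the union of the lift is smaller than that of $H$, so its coefficient is 0. The other $2^w$ lifts are images of $H$ under permutations fixing $x$. Hence $\omega(J)=2^wa_M(H)\ne0$. Each merged node gives one path between $s$ and $t$.

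*Case 2: every set except possibly one, say $A_1$, has at most $w$ private players.* Take $J=\emptyset$, so that $\omega(J)=a_M(H)\neq0$. Each $A_i$ with $i\ne1$ has at least $k-1-w\ge w$ shared players.

For $X\subseteq[r]$, let $d(X)$ count the nodes adjacent both to $X$ and to $[r]\setminus X$. This is a hypergraph cut function, so it is submodular and invariant under complementation. Call $X$ a *minimum cut* if, for some $t\in X$ and $s\notin X$, it minimizes $d$ among the sets that contain $t$ but not $s$. Complements of minimum cuts are minimum cuts. We can thus choose an inclusion-minimal minimum cut $X$ avoiding the index 1, with witnesses $t$ and $s$.

Suppose that $X$ contains some $t'\ne t$. Let $Y$ minimize $d$ among the sets containing exactly one of $t,t'$. After complementing if necessary, $s\notin Y$. Then $d(X\cup Y)\ge d(X)$, and submodularity gives $d(X\cap Y)\le d(Y)$. The set $X\cap Y$ contains exactly one of $t,t'$, so it is a minimum cut strictly inside $X$. This contradicts the choice of $X$.

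Hence $X=\{t\}$ with $t\neq1$, and $d(X)\ge w$. Deleting fewer than $w$ nodes cannot separate $t$ from $s$, since the indices still reachable from $t$ would form a set with $d<w$. The max-flow min-cut theorem, with capacity 1 on nodes and unbounded capacity on indices, gives the paths. ∎

### 3.3 The Lower Bounds

Take the pattern and paths of Lemma 3.7, and let $f,g:[n]^w\to\{0,1\}$. Let $f_s$ apply $f$ to the first nodes of the paths, and let $f_t$ apply $g$ to their last nodes. For any other index $i$, let $f_i$ require that, on each path through $i$, the two nodes next to $i$ have equal values. These pairs of nodes are disjoint, so this $f_i$ is factored. If $e$ nodes lie on no path, then
$$\mathsf{Sol}(f_1,\dots,f_r)=n^e\sum_{z\in[n]^w}f(z)g(z).\tag{4}$$

**Proof of Theorem 3.3(a).** Give $f$ to Alice and $g$ to Bob. Deciding whether (4) is zero is set disjointness on a universe of size $n^w$. Its deterministic communication complexity is $\Omega(n^w)$, by the fooling set of pairs $(f,1-f)$.

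The two parties can jointly simulate a black-box algorithm on $\varphi_I$. Under any queried probabilities, $\mathsf{EV}(\varphi_I)$ is the sum of three terms:

- the probability of the winning $B_s$-transversals, known to Alice;
- the probability of the winning $B_t$-transversals, known to Bob;
- the probability of all other winning coalitions, known to both.

Each term lies in $[0,1]$ and has a denominator dividing the product of the denominators in the query. Exchanging the terms thus costs a number of bits linear in the length of the query.

Lemma 3.5 needs $O(n)$ runs, on inputs of length $O(n\log n)$. An algorithm with time $O(L^{k/4})$ would therefore give a protocol with $O(n(n\log n)^{k/4})$ bits. This is $o(n^w)$ for $k\ge9$. ∎

**Counting subgraphs.** Let $P$ be a graph with at most $w/2$ edges and no isolated vertex, and let $G$ be a graph on $[n]$. Reserve two of the $w$ coordinates for each edge of $P$, one per endpoint. Let $f$ require each such pair of values to be an edge of $G$. Let $g$ require all coordinates belonging to the same vertex of $P$ to be equal.

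Both functions are factored. Up to a known power of $n$, the quantity (4) counts the homomorphisms from $P$ to $G$. If $G$ is colored by the vertices of $P$, then $f$ can also enforce the colors. By Lemmas 3.5 and 3.6, these counts reduce to $O(n)$ instances of $\mathsf E\psi(\mathsf{dD}_k)$ of length $O(n^2\log n)$.

**Proof of Theorem 3.3(b).** We use Marx's theorem [Mar10], in the form of [CDNW24, Theorem 1.1]. Under ETH there is $\alpha>0$ with the following property. For all large $h$, there is an $h$-vertex graph $P_h$ of maximum degree 3 such that detecting a color-preserving copy of $P_h$ in a colored $n$-vertex graph has no $O(n^{\alpha h/\log h})$ algorithm.

Take $h=\lfloor w/3\rfloor$, so that $P_h$ has at most $w/2$ edges. Isolated vertices can be checked separately. An $O(L^\beta)$ algorithm for $\mathsf E\psi(\mathsf{dD}_k)$, with $\beta\ge1$, then detects $P_h$ in time $O(n^{C\beta})$ for an absolute constant $C$. Hence $\beta=\Omega(k/\log k)$. ∎

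**Proof of Theorem 3.1.** Statement 3 implies statement 2 by Theorem 2.2, since restrictions of $k$-large games are $k$-large. Statement 2 implies statement 1, since $\mathsf{EV}$ is tractable on d-Ds.

Suppose that statement 1 holds for $k_0$, but that there is no $k$ such that $\psi$ is Shapley-like on $k$-large games. Given $h\geq2$, put $k=\max(k_0,2h(h-1)+1)$. Every game has a d-D, so the assumed algorithm and (2) compute the coefficients of $k$-large antichains. Exhaustive search thus finds a pattern as in Lemma 3.7, in time depending only on $h$.

The reduction above, with $P=K_h$, now counts $h$-cliques in time $F(h)\,n^{O(1)}$ for a computable $F$. This problem is #W[1]-complete [FG04], so FPT = #W[1].

Thus statement 1, together with FPT ≠ #W[1], gives $\psi=\mathsf{Score}_c$ on $k$-large games for some $c$ and some $k\ge k_0$. Statement 2 gives the same conclusion unconditionally, by Theorem 3.3(a).

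It remains to make $c$ tractable, and in both cases we may use statement 1. For $k\le\ell+1\le m$, the $m$-player game $[\,|S|\ge\ell+1\,]$ has a polynomial-size d-D, and each of its players has score $\binom{m-1}{\ell}c(m,\ell)$. So these coefficients are computable in polynomial time. The others can be set to zero. ∎

### 3.4 Sharpness

**Example 3.8 (the exception for small coalitions is necessary).** In a nonconstant game where some players win alone, divide 1 equally among those players. In all other games, use the Shapley value. This score is efficient, and it differs from the Shapley value on $a\vee(y_1\wedge\dots\wedge y_m)$ for every $m\ge2$.

Its expectation nevertheless has a polynomial-time black-box algorithm. Assume $\varphi(\emptyset)=0$, as otherwise the answer is 0, and let $W$ be the set of players that win alone. For $x\in W$, the answer is $p_x\,\mathbb E[1/(1+|Z\cap(W\setminus\{x\})|)]$, which is computed by dynamic programming. For $x\notin W$, it is $\Pr[Z\cap W=\emptyset]$ times the expected Shapley value with the probabilities in $W$ set to zero.

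**Example 3.9 (the exponents are nearly optimal).** For a polynomial-time computable function $\ell(\cdot)$, let
$$\psi_\ell(\varphi,V,x)=\Big(\sum_{E\subseteq V\setminus\{x\},\ |E|=\ell(|V|)}[\varphi(E\cup\{x\})-\varphi(E)]\Big)^2 .$$
Suppose $\ell(m)=j$ with $1\le j\le m-2$. Start from the $m$-player game $[\,|S|\ge j+2\,]$, and make neither, one, or both of two $(j+1)$-sets containing $x$ winning. The four scores are $0,1,1,4$. Their alternating sum is nonzero, so $\psi_\ell$ is not Shapley-like on $(j+1)$-large games.

To compute the expectation, expand the square. For each $m$ and each pair $E,E'$ of size $\ell(m)$, compute $\Pr[E\cup E'\cup\{x\}\subseteq Z,\ |Z|=m]$ by dynamic programming. The values of $\varphi$ are black-box queries with probabilities 0 and 1.

For $\ell\equiv k-1$, this takes time $L^{2k+O(1)}$. So the exponent in Theorem 3.3(a) is optimal up to a constant factor, and that in (b) up to a factor $O(\log k)$.

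For $\ell(m)=\lfloor\log_2m\rfloor$, the score violates statement 3 of Theorem 3.1, yet its expectation takes quasi-polynomial time. One therefore cannot prove #P-hardness for all scores violating that statement, unless #P has quasi-polynomial algorithms.

## 4 Decision Diagrams

### 4.1 Classical Indices

For the usual indices, a single family of games yields #P-hardness. An *FBDD* is a binary decision diagram that tests each variable at most once on every path. It is a special case of a d-D.

With $K$ as in Example 2.1, define
$$\delta_n=\psi(K\wedge(a\vee b))-\psi(K\wedge a)-\psi(K\wedge b)+\psi(K\wedge a\wedge b),$$
where each term is the score of $a$ in a game on the same $n+2$ players.

**Proposition 4.1.** *If $\delta_n\ne0$ for all $n\ge2$, then $\mathsf E\psi$ is #P-hard on games given as FBDDs.*

*Proof.* We count the perfect matchings of a bipartite graph with $n\geq2$ vertices on each side and edge set $W$. For $S\subseteq W$, let $f(S)$ say that $S$ covers the left side, and let $g(S)$ say that it covers the right side. On the players $W\cup\{a,b\}$, consider the game
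$$\varphi=(a\wedge f)\vee(b\wedge g)\vee(a\wedge b\wedge[\,|S\cap W|\ge n\,]).$$
Each of $f$ and $g$ implies the threshold condition. After testing $a$ and $b$, what remains is therefore $0$, $f$, $g$, or the threshold condition. Each has a polynomial-size ordered diagram in a suitable order, so $\varphi$ has a polynomial-size FBDD.

By Lemma 2.4, we can sum the score of $a$ over all $Z=S\cup\{a,b\}$ with $S\subseteq W$ and $|S|=n$. Let $K$ be the conjunction of $S$. Then $\varphi|_Z$ is $K\wedge a\wedge b$, $K\wedge a$, $K\wedge b$ or $K\wedge(a\vee b)$, according as $(f(S),g(S))$ is $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$. The sum is thus
$$\alpha_0\binom{|W|}{n}+\alpha_1\sum_{|S|=n}f(S)+\alpha_2\sum_{|S|=n}g(S)+\delta_n\sum_{|S|=n}f(S)g(S).$$
The four coefficients are obtained by oracle calls with all probabilities 1. The sums of $f$ and of $g$ are products of vertex degrees. The last sum is the number of perfect matchings. ∎

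**Corollary 4.2.** *On games given as FBDDs, it is #P-hard to compute the expectation of the normalized Banzhaf, Johnston, Deegan–Packel and Holler–Packel indices, of the prenucleolus, and of causal responsibility.*

*Proof.* For an efficient score, the last three terms of $\delta_n$ are forced, and
$$\delta_n=\psi(K\wedge(a\vee b))-\frac1{(n+1)(n+2)}.$$
By Example 2.1, this is nonzero for the first five scores when $n\geq 2$.

The responsibility of $x$ [CH04] is $1/(1+|\Gamma|)$ for a smallest $\Gamma$ such that $x$ is critical in $V\setminus\Gamma$, and is 0 if there is no such $\Gamma$. For this score, $\delta_n=\frac12-1-0+1\neq0$. ∎

For these six scores, the number of matchings is an affine combination of oracle answers, with coefficients of polynomial bit length. Polynomially many bits of each answer therefore suffice. In particular, the hardness does not come from the length of the exact output.

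### 4.2 Ordered Diagrams

The preceding proofs use circuits whose branches group the variables in different ways. We now ask what is gained by imposing a single order.

An *unambiguous OBDD* (see [ACMS20]) on $y_1,\dots,y_N$ is a directed graph with layers $0,\dots,N$, a source and a sink. Edges from layer $i-1$ to layer $i$ are labeled $y_i$ or $\neg y_i$. Each assignment must agree with at most one source–sink path, and it is accepted if it agrees with one. Let $\mathsf{uOBDD}_k$ be the class of those diagrams that compute $k$-large games.

**Theorem 4.3.** *Assume FPT ≠ #W[1]. The following are equivalent for a score $\psi$.*

1. *For some $k$, the problem $\mathsf E\psi(\mathsf{uOBDD}_k)$ is in FP.*
2. *For some $k$, the score has bounded degree on $k$-large games, and $a_M(H)$ is computable in polynomial time for $k$-large $H$.*

We need a replacement for Lemma 3.7.

**Lemma 4.4.** *Suppose that $\psi$ has unbounded degree on $k$-large games for every $k$. For all $h\ge2$ and $k_0$, it has a $k$-pattern with $k\ge k_0$ that satisfies one of the following.*

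- *(i) Its incidence graph has a $K_{2h}$ minor.*
- *(ii) There are distinct indices $s,t_1,\dots,t_h$ and distinct nodes $u_{\alpha\beta}\in B_s\cap B_{t_\alpha}$, one for each ordered pair $\alpha\ne\beta$ in $[h]$.*

*Proof.* There is an integer $\kappa=\kappa(h)$ such that every graph without a $K_{2h}$ minor has two properties. It has at most $\kappa$ times as many edges as vertices [Mad67]. For each nonempty vertex set $X$, the other vertices have at most $\kappa|X|$ distinct neighborhoods in $X$ [RSS19].

Put $\kappa'=\kappa(\kappa+1)$, $D=\max(2h,4\kappa+2)$ and $k=\max(k_0,2\kappa'D+1)$. Choose $M$ on which the largest $k$-large antichains with nonzero coefficient have $r$ members, where $r$ is sufficiently large in terms of $h$. Each such antichain is a pattern with $J=\emptyset$. We may therefore assume that none has a $K_{2h}$ minor in its incidence graph. Fix one of them, $H$.

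*Finding a sunflower.* The *type* of a player $y\ne x$ is $\{i:y\in A_i\}$. Keeping one player of each type leaves an incidence graph with at most $(\kappa+1)r$ vertices and $\kappa'r$ edges. So at least $r/2$ indices lie in at most $2\kappa'$ types.

By the choice of $k$, each of these indices lies in a type held by at least $D$ players. Such a type has fewer than $2h$ elements, since $K_{2h,2h}$ has a $K_{2h}$ minor. There are thus at least $r/(4h)$ such types. By the sunflower lemma, $D$ of them, $\tau_1,\dots,\tau_D$, have the same size and a common pairwise intersection.

If this intersection is nonempty, take $s$ in it and take $t_\alpha\in\tau_\alpha$ outside it. This gives (ii).

*Merging players.* Otherwise the $\tau_\alpha$ are disjoint. For each $\alpha\in[D]$, choose distinct players $u_{\alpha\beta}$ of type $\tau_\alpha$ for $\beta\neq\alpha$, and one spare player of that type. Let $\mathcal E$ be the edge set of $K_D$, and view each $J\subseteq\mathcal E$ as the set of pairs $\{u_{\alpha\beta},u_{\beta\alpha}\}$ with $\alpha\beta\in J$. Paired players have disjoint types, and every type keeps an unmerged player, so (P2) holds for all $J$.

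At the pair $\alpha\beta$, a lift distributes the indices of $\tau_\alpha\cup\tau_\beta$ between two players. Call the pair *mixed* if one of them receives indices from both types. An unmixed pair is either distributed as in $H$ or swapped, and a swap does not change the coefficient.

Let $\mu(T)$ be the sum of the coefficients of those lifts for $T\subseteq\mathcal E$ in which every pair of $T$ is mixed. Then
$$2^{-|J|}\omega(J)=\sum_{T\subseteq J}2^{-|T|}\mu(T),\qquad \mu(\emptyset)=a_M(H)\ne0.\tag{5}$$

If $\mu(T)\ne0$, some lift with nonzero coefficient has the graph $([D],T)$ as a minor of its incidence graph. Indeed, contract each $\tau_\alpha$ with its spare player; each mixed pair then supplies a connection. By our assumption, $|T|\le\kappa D$.

Choose $T$ inclusion-maximal with $\mu(T)\neq0$. Take the alternating sum of (5) over all $J$ with $\mathcal E\setminus T\subseteq J\subseteq\mathcal E$. Only terms indexed by supersets of $T$ survive, so the result is $\pm2^{-|T|}\mu(T)\neq0$. Hence some such $J$ has $\omega(J)\ne0$, and
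$$|J|\ge\binom D2-\kappa D>\kappa D.$$
The graph $([D],J)$ therefore has a $K_{2h}$ minor. It is itself a minor of the incidence graph of the pattern $(H,J)$, which gives (i). ∎

**Proof of Theorem 4.3.** Suppose that statement 1 holds for $k_0$ and that the degree is unbounded for every $k$. Given $h$, find a pattern as in Lemma 4.4 by exhaustive search. We use it to count the $h$-cliques of a graph $G$ on $[n]$.

In case (i), join the branch sets in pairs, obtaining a $K_h$ minor in which every branch set contains an edge. Let $i$ be an index in a branch set. Then $B_i$ has at least one node in that branch set. Let $f_i$ require that all such nodes have a common value $z$, and that the nodes of $B_i$ in other branch sets have values adjacent to $z$ in $G$. By connectivity, a solution gives one value to each branch set, and these values form a clique. Conversely, every ordered clique gives solutions.

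In case (ii), let $f_{t_\alpha}$ require a common value for the nodes $u_{\alpha\beta}$ with $\beta\neq\alpha$. Let $f_s$ require adjacent values for each pair $u_{\alpha\beta},u_{\beta\alpha}$.

In both cases, set the other $f_i$ to 1. Then $\mathsf{Sol}$ is the number of $h$-cliques times $h!$ times a known power of $n$.

Order the players class by class, placing the classes of $u_{\alpha\beta}$ and $u_{\beta\alpha}$ consecutively in case (ii). A diagram for $\varphi_I$ guesses the profile and, where needed, the common value, and verifies them as it reads. To check $f_s$ in case (ii), it only remembers the previous value. The correct guesses are determined by the input, so the diagram is unambiguous. Its size is polynomial, with an exponent independent of the pattern.

Lemma 3.5 now gives FPT = #W[1], a contradiction. So the degree is bounded for some $k\ge k_0$. The games in (2) have ordered diagrams of width $3^r$, which record for each $i$ whether the input so far equals $A_i$, strictly contains it, or misses one of its elements. For bounded $r$, this computes the coefficients in polynomial time.

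Conversely, assume statement 2. We treat each of the boundedly many degrees $r$ in (1) separately. We must sum
$$\Pi(Z)\,\frac{a_Z(\{A_1,\dots,A_r\})}{r!}\prod_i\varphi(A_i)$$
over $Z\ni x$ and over the tuples of subsets of $Z$ that form a $k$-large antichain with $r$ members.

Label each player $y$ by "absent" if $y\notin Z$, and by $\{i:y\in A_i\}$ otherwise. Both the coefficient and the antichain condition depend only on the label of $x$ and on the number of players with each label. The total of $\Pi(Z)\prod_i\varphi(A_i)$ for each such choice is computed layer by layer. The state consists of $r$ vertices of the diagram, the label counts so far, and the label of $x$. There are polynomially many states, and unambiguity ensures that each labeling is counted at most once. ∎

## 5 Probabilistic Databases

A *tuple-independent database* is a finite set of facts, each present independently with a given probability. For a fixed Boolean query $q$, the problem $\mathrm{PQE}(q)$ asks for the probability that $q$ holds. We call a union of conjunctive queries (UCQ) *safe* if $\mathrm{PQE}(q)\in\mathrm{FP}$. Unless FP = #P, these are the safe queries of [DS12].

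Facts are commonly divided into *endogenous* facts, which are players, and *exogenous* facts, which are not [LBKS21]. This extension is mentioned in [KMSB24]. Here we allow both kinds to be uncertain.

A possible world with endogenous part $Z$ and exogenous part $X$ defines the game $E\mapsto q(E\cup X)$ on $Z$. The problem $\mathsf E\psi^{\mathrm{exo}}(q)$ asks for the expected score of an endogenous fact $x$ in this game, counting 0 when $x$ is absent. In this model, no exception for small coalitions is needed.

**Theorem 5.1.** *Assume FP ≠ #P. Then $\mathsf E\psi^{\mathrm{exo}}(q)\in\mathrm{FP}$ for every safe UCQ $q$ if and only if $\psi=\mathsf{Score}_c$ on all games for some tractable $c$. The Shapley value is the only efficient score with this property.*

**Lemma 5.2.** *If $\psi$ is not Shapley-like, there is a safe UCQ $q$ such that $\mathsf E\psi^{\mathrm{exo}}(q)$ is #P-hard.*

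*Proof.* By Lemma 2.3 with $k=0$, some antichain with at least two members has a nonzero coefficient. Group the terms of (2) according to $I\setminus\{1,2\}$. This gives a game $v$ on $M$ and two distinct maximal losing coalitions $A,B$ such that
$$\delta=\psi(v+A+B)-\psi(v+A)-\psi(v+B)+\psi(v)\ne0.$$
Here $v+A$ is $v$ with $A$ made winning, and all scores are those of $x$.

Take a unary relation $U_y$ for each $y\in M$, and put $u_E=\bigwedge_{y\in E}\exists z\,U_y(z)$. Define
$$h_0=\exists z,z'\ R(z)\wedge S(z,z'),\qquad h_1=\exists z,z'\ S(z,z')\wedge T(z'),$$
$$q=\bigvee_{v(E)=1}u_E\ \vee\ (u_A\wedge h_0)\ \vee\ (u_B\wedge h_1).$$
The queries $h_0$ and $h_1$ are safe, whereas $\mathrm{PQE}(h_0\vee h_1)$ is #P-hard [DS12].

Condition on the set $E$ of those $y$ for which $U_y$ is nonempty. Then $q$ becomes true if $v(E)=1$, becomes $h_0$ if $E=A$, and becomes $h_1$ if $E=B$. By the maximality of $A$ and $B$, it is false in all other cases. The set $E$ is independent of $R,S,T$ and its distribution is easy to compute, so $q$ is safe.

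Now take any tuple-independent database over $R,S,T$ and declare its facts exogenous. Add an endogenous fact $U_y(0)$ of probability 1 for each $y\in M$. The expected score of $U_x(0)$ is
$$\psi(v)+[\psi(v+A)-\psi(v)]\Pr(h_0)+[\psi(v+B)-\psi(v)]\Pr(h_1)+\delta\Pr(h_0\wedge h_1).$$
From this we recover $\Pr(h_0\wedge h_1)$, and hence $\Pr(h_0\vee h_1)$. ∎

**Proof of Theorem 5.1.** If all safe UCQs are tractable, Lemma 5.2 gives $\psi=\mathsf{Score}_c$. To see that $c$ can be taken tractable, use the safe query $\exists z\,U(z)\wedge U'(z)$. Take $m$ certain endogenous $U$-facts, and give a certain exogenous $U'$-fact to all but $j$ of them. A fact that receives one has score $\sum_{\ell\le j}\binom j\ell c(m,\ell)$. For $j=0,\dots,m-1$, these equations form a triangular system that yields all relevant values $c(m,\ell)$.

For the converse, we adapt the interpolation of [KMSB24]. Let $z,\zeta$ be positive integers. For each endogenous fact $y\ne x$, put $C_y=1-p_y+p_yz+p_yz\zeta$ and replace $p_y$ by $p_yz\zeta/C_y$. Leave the exogenous probabilities unchanged. Let $P_1$ and $P_0$ be the resulting probabilities of $q$ with $x$ present and absent. Expanding the products gives
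$$(P_1-P_0)\prod_yC_y=\sum_{j,\ell}b_{j,\ell}\,z^j\zeta^\ell,$$
$$b_{j,\ell}=\sum_{|Z|=j}\Pi(Z)\sum_{E\subseteq Z,\ |E|=\ell}\mathbb E_X\big[q(E\cup\{x\}\cup X)-q(E\cup X)\big].$$
Here $Z$ and $\Pi$ refer to the endogenous facts other than $x$, with their original probabilities. Bivariate interpolation recovers the $b_{j,\ell}$, and the expected score is $p_x\sum_{j,\ell}c(j+1,\ell)\,b_{j,\ell}$.

The statement about efficient scores follows as in Corollary 3.2. ∎

## 6 Related Work

**Tractable scores.** The closest work is [KMSB24], whose reduction is the positive half of Theorem 3.1. Barceló, Cominetti and Morgado [BCM25] ask which feature attribution methods are equivalent to computing expectations. All their candidates are weighted sums of marginal contributions, so linearity is assumed from the start. Jia and Pei [JP26] study the mean and variance of Shapley values on uncertain data. We know of no earlier result that derives linearity from the tractability of expected scores.

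**Axiomatics.** Dubey [Dub75] characterizes the Shapley value on simple games using a transfer axiom. The passage from linearity to marginal contributions in Lemma 2.3 is classical; see [DNW81]. Hiraki et al. [HIKS26] use a restriction on the available information to axiomatize a different attribution rule. Reliability games [BMFT11] apply a solution concept to the expected game, whereas we take the expectation of the score. For nonlinear scores these differ.

**Products of circuits.** It is well known that combining two tractable circuits can be hard when they decompose their variables differently, and easy when they share a structure [DM02, VCL+21]. Nakamura, Nishino and Yasuda [NNY26] show this contrast for the variance of a weighted model count. Proposition 4.1, Lemma 5.2 and the algorithm of Theorem 4.3 build on the same idea. Theorem 3.1 additionally has to extract such a product from an arbitrary score, whose nonlinear terms may involve coalitions that barely overlap or are disjoint.

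**Counting patterns.** Isolating a hard term in a linear combination of pattern counts, and obtaining hard terms by identifying vertices, follows Curticapean, Dell and Marx [CDM17]. The low-degree argument around (5) is in the spirit of Curticapean and Neuen [CN25]. Case 2 of Lemma 3.7 is the pendant-pair theorem of Mader [Mad73], in the form for symmetric submodular functions [Que98]. We included its proof for completeness.

## 7 Conclusion

On monotone games without small winning coalitions, the black-box reduction of [KMSB24] already covers every score for which such a reduction exists. Unless FPT = #W[1], access to a d-D circuit adds no further score.

Two questions remain open. Without exogenous facts, we have not classified how a tractable score can behave on games that do have small winning coalitions, where Examples 3.8 and 3.9 show that nonlinear behavior is possible. We also do not know whether Theorem 4.3 holds for deterministic OBDDs.
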